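# Gaussian widths after adaptive allocation: a worst-case loss of $n^{1/6}$, up to logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A forgetting function measured at $n$ delays is a vector in a known convex set. When trials are allocated in advance, a local Gaussian width bounds the error of its least squares estimate. However, an active experiment chooses its allocation from the same data that it later fits. Here, we determine how much of the bound survives. With Gaussian noise, we construct a polytope of forgetting functions and a two-round procedure for which the error exceeds the bound, evaluated at the realized allocation, by a factor of order $n^{1/6}$. Every other estimator suffers the same loss, at some point of the polytope, with probability of order at least $1/n$. We then prove that no compact convex subset of $[0,1]^n$ and no adaptive procedure makes least squares lose more, up to logarithms in $n$ and the number of trials. The two bounds also match in their dependence on the width and on the number of distinct delays visited.

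## 1 Introduction

Forgetting functions are expensive to measure, and their shape suggests that some trials are worth more than others. The manuscript *Active monotonic regression* [1] proposes to exploit this. It represents the function by a vector $\mu$ in a convex set $K\subset\mathbb R^n$ and fits it by constrained least squares. Its Lemma 5 bounds the error by a radius $r$ computed from the local Gaussian width of $K$ under the allocation. Its programs (13) and (14) then choose allocations that make this bound small.

However, the lemma treats the allocation as independent of the noise. The improvement that an active experiment calls for is a version that holds at the allocation actually realized, with all of the data pooled. For linear models, such versions cost only logarithms.

The difficulty with a general convex set is that additional trials can *shrink* its local width. A second round can push away every candidate except the one that best fit the noise of the first. The final allocation then looks as though there had been very little to choose from.

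Here, we measure this effect. Suppose that $K\subset[0,1]^n$, the noise is Gaussian, and at most $s$ distinct delays are visited. For $r$ between a constant and a small multiple of $\sqrt s$, the fixed-design squared error $r^2$ becomes, in the worst case over sets and procedures,

$$\min\{\,r\sqrt s,\ \ r^{4/3}n^{1/3}\,\},$$

up to logarithms in $n$ and the number of trials. Program (13) samples every delay, so the second term applies to it.

## 2 Adaptive data and fixed-design bounds

The fixed-design theory used in [1] is due to Plan, Vershynin and Yudovina [18] and to Chatterjee [6]. Simchowitz et al. [20] give an adaptive procedure for convex functions in the sup norm, based on pointwise confidence intervals.

For linear models, self-normalized inequalities control the error in the design norm under adaptive sampling [2]. The error in a *single direction* can nonetheless be inflated by the square root of the dimension [10, 12]. Chandak et al. [5, Appendix C] discuss this obstacle in the context of Gaussian-width bounds.

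For nonlinear classes, existing guarantees use a worst-case sequential complexity [19], a smoothness assumption on the design [4], or importance weights [3]. Foster, Rakhlin and Sridharan [7] ask the closest question: when can online regret be bounded by the Rademacher complexity of the realized sequence? They relate it to martingale decoupling.

The classical obstruction is a binary tree [13]. It uses about $2^k$ locations to fit $k$ noise values, and so shows a loss that is only logarithmic in $n$. In the other direction, a union bound over coordinates limits the loss to about $\sqrt n$. We know of no earlier result that determines the exponent.

## 3 Least squares after adaptive allocation

### 3.1 Problem description

Let $K\subset\mathbb R^n$ be compact and convex, and let $\mu\in K$. A *procedure* selects coordinates $I_1,I_2,\dots$ using past observations and independent randomness. It observes $Y_j=\mu_{I_j}+\xi_j$, where the $\xi_j$ are independent $\mathcal N(0,1)$. It has *budget* $(m,s)$ if it never takes more than $m$ measurements or visits more than $s$ distinct coordinates, where $1\le s\le n$.

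Let $\tau_i$ be the final number of measurements at coordinate $i$. Write $\sqrt\tau x=(\sqrt{\tau_i}x_i)_i$ and $\|x\|_\tau=\|\sqrt\tau x\|_2$. A *least squares estimate* minimizes $\sum_j(Y_j-x_{I_j})^2$ over $x\in K$.

For a standard Gaussian vector $g$, define

$$W(G)=\mathbb E\sup_{z\in G}\langle g,z\rangle,\qquad W_t(G)=W(\{z\in G:\|z\|_2\le t\}),$$

$$r=r(\mu,\tau)=\inf_{t>0}\max\Big\{t,\ \frac2t W_t\big(\sqrt\tau(K-\mu)\big)\Big\}.$$

The ratio $W_t/t$ is non-increasing in $t$, and $r\le2\sqrt s$. For a *fixed* allocation, Lemma 5 of [1] says that with probability at least $1-\delta$,

$$\|\widehat\mu-\mu\|_\tau\le r+\sqrt{8\log(1/\delta)}.\tag{1}$$

As in [1], let $S$ be the set of non-increasing convex sequences in $[0,1]^n$. Throughout, $c$ and $C$ denote positive universal constants, and

$$L=\log(4nm),\qquad R(\theta)=\min\{\theta\sqrt s,\ \theta^{4/3}n^{1/3}\}.$$

**Theorem 1** *There is $c>0$ such that, whenever $s\le n$ and $1\le\theta\le c\sqrt s$, there are a polytope $K\subset S$ and a two-round procedure with budget $(16n^8,s)$ with the following properties.*

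*(a) For some $\mu\in K$, we always have $r\le9\theta$, and every least squares estimate satisfies $\|\widehat\mu-\mu\|_\tau^2\ge cR(\theta)$ with probability at least $1-e^{-cR(\theta)}$.*

*(b) For every estimator $\widehat\mu$, possibly randomized, there is $\mu\in K$ with*

$$\mathbb P_\mu\big(r\le9\theta\ \text{ and }\ \|\widehat\mu-\mu\|_\tau^2\ge cR(\theta)\big)\ge e^{-\theta^2/2}/n.$$

*If $s=n$, the first round is uniform, and both statements also hold with $(\min_i\tau_i)\|\widehat\mu-\mu\|_2^2$ in place of $\|\widehat\mu-\mu\|_\tau^2$.*

At the failure probability in (b), the bound (1) would promise an error of $O(\theta+\sqrt{\log n})$.

**Theorem 2** *Let $K\subset[0,1]^n$ be compact and convex, $\mu\in K$ and $\delta\in(0,1)$. For every procedure with budget $(m,s)$, with probability at least $1-\delta$ every least squares estimate satisfies*

$$\|\widehat\mu-\mu\|_\tau^2\le CL^5R(1+r)+C\log(1/\delta).$$

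Program (13) of [1] accepts an allocation when the right side of (1) is at most $\epsilon\sqrt{\min_i\tau_i}$. Fix $\delta=1/10$ and take $s=n$. By Theorem 1 with $\theta=1$, an adaptive allocation can always pass this test while its $\ell_2$ error is at least $cn^{1/6}\epsilon$ with probability tending to one. By Theorem 2, the probability of passing with error above $CL^{5/2}n^{1/6}\epsilon$ is at most $\delta$.

We use the following standard facts. See [11] for the first four and [16] for the last.

1. **Concentration.** If $f$ is $\lambda$-Lipschitz, then $\operatorname{Var}f(g)\le\lambda^2$, and each tail of $f(g)-\mathbb Ef(g)$ beyond $a$ has probability at most $e^{-a^2/2\lambda^2}$.
2. **Comparison.** $W$ does not increase under 1-Lipschitz maps. It is unchanged by translations and convex hulls.
3. **Sudakov's inequality.** If $W(G)\le w$ and $k\ge1$, then $G$ has a net of radius $Cw/\sqrt k$ with at most $e^k$ points.
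4. **Contraction.** For independent random signs $\varepsilon_i$ and 1-Lipschitz functions $\phi_i$, we have $\mathbb E\sup_{z\in G}\sum_i\varepsilon_i\phi_i(z_i)\le\sqrt{\pi/2}\,W(G)$.
5. **Hypercontractivity.** Let $P_\rho f(g)=\mathbb E_{g'}f(\rho g+\sqrt{1-\rho^2}g')$, with $g'$ an independent copy of $g$. Then $\|P_\rho f\|_{L^q}\le\|f\|_{L^2}$ for $q=1+\rho^{-2}$.

### 3.2 Reduction to general polytopes

**Lemma 1** *It suffices to prove Theorem 1 with a polytope $K_0\subset[-n,n]^n$ and budget $(n^2,s)$.*

**Proof** Let $\mu^\circ_i=\frac14+\frac12(1-i/n)^2$. Its first differences are at most $-1/(2n^2)$ and its second differences equal $1/n^2$. Hence $K=\mu^\circ+\lambda K_0\subset S$ for $\lambda=1/(4n^3)$.

Replace each measurement by $\lambda^{-2}=16n^6$ repetitions. Their average, after subtracting $\mu_i^\circ$ and dividing by $\lambda$, is a unit-variance measurement of the corresponding point of $K_0$. The deviations from the average supply only independent randomness. Least squares estimates correspond under this change of variables, and $r$ and both error measures are unchanged. ■

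## 4 The lower bound

### 4.1 The polytope and the allocation

Set

$$\ell=\Big\lfloor\tfrac16\min\{s,(\theta n)^{2/3}\}\Big\rfloor,\qquad d=\lfloor\theta\sqrt\ell\rfloor,\qquad B=\lceil2e\ell/d\rceil,\qquad M=\Big\lfloor\frac{e^{d/2-d^2/(2\ell)}}{10\sqrt d}\Big\rfloor.$$

Taking $c$ small in Theorem 1 makes $\ell/\theta^2$ as large as we wish. We may therefore assume that $d$ exceeds any fixed constant and that $d\le\ell/100$. Also, $d$ is within constant factors of $R(\theta)$, and $\ell+\ell B\le11\ell^{3/2}/\theta\le n$.

We need two codes. The first consists of vectors $u_1,\dots,u_M\in\{\pm\sqrt{d/\ell}\}^\ell$ such that

$$\frac1M\sum_{\omega\ne\omega'}e^{\langle u_\omega,u_{\omega'}\rangle}\le\frac{e^{d/2}}{10\sqrt d}.\tag{2}$$

These exist because, for independent uniform vectors, each term has mean $\cosh(d/\ell)^\ell\le e^{d^2/(2\ell)}$.

The second consists of words $\sigma_1,\dots,\sigma_M\in[B]^\ell$, any two of which agree in fewer than $d$ positions. The Gilbert–Varshamov greedy argument provides them: each chosen word excludes at most a fraction $\binom\ell dB^{-d}\le2^{-d}$ of all words, and $M\le2^d$.

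Take a first block of $\ell$ coordinates and a second block indexed by $[\ell]\times[B]$. Let $v_\omega$ equal $u_\omega$ on the first block, let

$$v_\omega(j,a)=n^{-1/2}\,\mathbf 1\{a\ne\sigma_\omega(j)\}$$

on the second, and let it vanish elsewhere. Define

$$K_0=\Big\{\sum_\omega a_\omega v_\omega:\ a_\omega\ge0,\ \sum_\omega a_\omega\le n\Big\}.$$

The procedure has two rounds.

1. Measure each coordinate of the first block once, obtaining $Y\in\mathbb R^\ell$. If $s=n$, also measure every other coordinate once.
2. Let $\widehat\omega$ maximize $\langle Y,u_\omega\rangle$. Raise the number of measurements to $n$ at each coordinate of $T=\{(j,\sigma_{\widehat\omega}(j)):j\in[\ell]\}$.

This has budget $(n^2,s)$, since $2\ell\le s$. The second round samples where the leading candidate vanishes and its rivals mostly do not.

### 4.2 The realized width

**Lemma 2** *If $\mu=0$ or $\mu=v_{\widehat\omega}$, then $r\le9\theta$.*

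**Proof** Put $z^*=\sqrt\tau v_{\widehat\omega}$. It vanishes on $T$, and $d\le\|z^*\|_2^2\le d+1$. For $\omega\ne\widehat\omega$, write $\sqrt\tau v_\omega=\mathbf 1_T+\zeta_\omega$. Then $\|\zeta_\omega\|_2^2\le2d$: the first block contributes $d$, the set $T$ at most $d-1$, and the remaining coordinates at most $1$.

Every $z\in\sqrt\tau(K_0-\mu)$ has the form

$$z=az^*+\sum_{\omega\ne\widehat\omega}a_\omega(\mathbf 1_T+\zeta_\omega),\qquad a\in\mathbb R,\ a_\omega\ge0.$$

Let $\beta=\sum_{\omega\ne\widehat\omega}a_\omega$. Since $\langle z,\mathbf 1_T\rangle\ge\beta(\ell-d)$,

$$\beta\le2\|z\|_2/\sqrt\ell.\tag{3}$$

Let $P$ be the orthogonal projection onto the span of $z^*$ and $\mathbf 1_T$. If $\|z\|_2\le t$, then

$$\langle g,z\rangle\le t\|Pg\|_2+\frac{2t}{\sqrt\ell}\max\Big\{0,\max_{\omega\ne\widehat\omega}\langle g,(I-P)\zeta_\omega\rangle\Big\}.$$

The maximum has mean at most $\sqrt{2d}\sqrt{2\log M}\le\sqrt2\,d$. Thus $W_t\le t(\sqrt2+2\sqrt2\,\theta)$ for every $t$, which gives $r\le9\theta$. ■

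### 4.3 The error

Write $\mathbb P_0$ and $\mathbb P_\omega$ for the laws under $\mu=0$ and $\mu=v_\omega$. As in Shannon's threshold decoding, consider the disjoint events

$$E_\omega=\{d\le\langle Y,u_\omega\rangle\le d+1,\ \text{ and }\ \langle Y,u_{\omega'}\rangle<d\text{ for all }\omega'\ne\omega\}.$$

On $E_\omega$ we have $\widehat\omega=\omega$, and the likelihood ratio of $Y$ under $\mathbb P_\omega$ against $\mathbb P_0$ is at most $e^{d/2+1}$. By the choice of $M$,

$$e^{d/2+1}/M\le55\sqrt d\,e^{d^2/(2\ell)}.\tag{4}$$

**Lemma 3** $\ \frac1M\sum_\omega\mathbb P_\omega(E_\omega)\ge\frac1{5\sqrt d}$.

**Proof** Under $\mathbb P_\omega$, the variable $\langle Y,u_\omega\rangle$ is $\mathcal N(d,d)$, so it lies in $[d,d+1]$ with probability at least $0.3/\sqrt d$. Markov's inequality gives

$$\mathbb P_\omega(\langle Y,u_{\omega'}\rangle\ge d)\le e^{-d/2+\langle u_\omega,u_{\omega'}\rangle}.$$

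Sum over $\omega'\ne\omega$, average over $\omega$, and apply (2). ■

**Proof of Theorem 1(a)** Take $\mu=0$, so that Lemma 2 always applies. Let $\Lambda=\max_\omega\langle Y,u_\omega\rangle$. By Lemma 3 and (4),

$$\mathbb P_0(\Lambda\ge d)\ge\sum_\omega\mathbb P_0(E_\omega)\ge\frac{e^{-d/200}}{275d}>e^{-d/50}.$$

Since $\Lambda$ is $\sqrt d$-Lipschitz in $Y$, concentration forces $\mathbb E_0\Lambda\ge4d/5$. It then gives $\mathbb P_0(\Lambda<3d/5)\le e^{-d/50}$.

Let $Z_i$ be $\sqrt{\tau_i}$ times the sample mean at $i$, or zero if $\tau_i=0$. Given $Y$, its measured entries outside the first block are independent standard Gaussians. So $\langle Z,z^*\rangle$ equals $\Lambda$ plus a conditionally centered Gaussian of variance at most one. Except with probability $e^{-d/100}$, we therefore have

$$\langle Z,z^*\rangle\ge d/2,\qquad\|Z\|_2\le2\sqrt n.$$

The vector $\widehat z=\sqrt\tau\widehat\mu$ is the projection of $Z$ onto $\sqrt\tau K_0$, so $\|\widehat z\|_2\le\|Z\|_2$. Write $\widehat\mu=\sum_\omega a_\omega v_\omega$ as in the definition of $K_0$. There are two cases.

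- If $\sum_\omega a_\omega<n$, then $z^*$ is a feasible direction at $\widehat z$. Hence $\langle\widehat z,z^*\rangle\ge\langle Z,z^*\rangle\ge d/2$.
- If $\sum_\omega a_\omega=n$, then (3) gives $\beta\le n/4$. Hence $\langle\widehat z,z^*\rangle\ge\frac34nd-\frac14n\sqrt{2d(d+1)}\ge d/2$.

Since $z^*$ is supported where $\tau_i=1$, both $\|\widehat\mu\|_\tau$ and $\|\widehat\mu\|_2$ are at least $d/(2\sqrt{d+1})$. ■

**Proof of Theorem 1(b)** Let $\mathcal G$ be the event that the first block of $\widehat\mu$ has norm at least $\sqrt d/2$. The error on that block is at least $\sqrt d/2$ on $\mathcal G$ when $\mu=0$, and on $\mathcal G^c$ when $\mu=v_\omega$.

Given $Y\in E_\omega$, the other measurements have the same locations under both hypotheses. Their mean vectors are within distance one, because $v_\omega$ vanishes on $T$. Pinsker's inequality gives

$$\mathbb P_0(\mathcal G\mid Y)+\mathbb P_\omega(\mathcal G^c\mid Y)\ge1/2.$$

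Integrate over $E_\omega$ under $\mathbb P_\omega$, use the likelihood ratio bound, and average over $\omega$:

$$\frac{e^{d/2+1}}M\,\mathbb P_0(\mathcal G)+\max_\omega\mathbb P_\omega(E_\omega\cap\mathcal G^c)\ge\frac1{10\sqrt d}.$$

By (4), one of these probabilities is at least $e^{-\theta^2/2}/(560d)$. This is at least $e^{-\theta^2/2}/n$, since $d\le n/600$. Lemma 2 applies on each of the events. ■

## 5 The upper bound

We will approximate points of $K$, in the realized norm, by members of short lists chosen before sampling begins. The lists cannot depend on $\tau$, and describing $\tau$ can take order $n$ bits. The main step is to show that a small family of allocations can stand in for all allocations of small width.

### 5.1 A small family of substitutes

The next proof conditions a second random set on a sample drawn from the first. Related devices appear in dependent random choice [8] and in the planting proof of the spread lemma [15].

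**Lemma 4** *Let $\mathcal A$ be a family of $\ell$-element subsets of an $N$-element set, where $\ell\ge1$, and let $k\ge1$ be an integer. There is $\mathcal A'\subset\mathcal A$ of size at most $(2N)^{Ck}$ with the following property. For every $A\in\mathcal A$ and every list $\mathcal E$ of at most $e^k$ subsets of $A$, each of size at least $\ell/4$, some $A'\in\mathcal A'$ satisfies*

$$|A'\cap E|\ge c_0\ell^2/N\quad\text{for all }E\in\mathcal E,\qquad\text{where }c_0=(16e)^{-8}.$$

**Proof** Call $(A,\mathcal E)$ a *task*, and say that such an $A'$ *serves* it. After padding lists with copies of $A$, there are at most $2^{N(1+e^k)}$ tasks. Put $h=128k$. We show that, for any distribution on tasks, some $N^h$ members of $\mathcal A$ serve at least half of its mass. Applying this repeatedly to the uniform distribution on unserved tasks finishes the proof in at most $N(1+e^k)+1$ rounds.

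Let $\pi$ be the law of $A$, and put $p=\ell/N$. For a tuple $j$, let $q(j)$ be the $\pi$-probability that a set contains all entries of $j$. Draw a task, and then draw $J$ uniformly from $A^h$, so that $\mathbb P(J=j)=q(j)\ell^{-h}$. Finally, draw a fresh set $A'$ from $\pi$, conditioned to contain the entries of $J$.

Call $j$ *typical* if

$$q(j)\ge8^{-h}p^{|I|}q(j_{I^c})\qquad\text{for every }I\subset[h].$$

For a given $I$, this inequality fails for $J$ with probability at most

$$\sum_j\ell^{-h}8^{-h}p^{|I|}q(j_{I^c})=8^{-h}\sum_{j_{I^c}}\ell^{-|I^c|}q(j_{I^c})=8^{-h}.$$

So $J$ is typical except with probability $4^{-h}$.

Now condition on the task, and fix $E\in\mathcal E$ and $I\subset[h]$. Consider the event that $J$ is typical, that $J_i\in E$ for all $i\in I$, and that $|A'\cap E|<c_0p\ell$. Using typicality and summing over $j_I$ bounds its probability by

$$\sum_{j_{I^c}\in A^{I^c}}\ \sum_{A'\supset j_{I^c}}\ell^{-h}(c_0p\ell)^{|I|}\,\frac{\pi(A')}{8^{-h}p^{|I|}q(j_{I^c})}=8^hc_0^{|I|}.$$

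Summed over all $I$ with $|I|\ge h/8$, this is at most $16^hc_0^{h/8}=e^{-h}$. By Hoeffding's inequality, fewer than $h/8$ entries of $J$ lie in $E$ with probability at most $e^{-h/32}$.

Altogether, $A'$ fails to serve the task with probability at most

$$4^{-h}+e^k(e^{-h}+e^{-h/32})<1/2.$$

We may draw one set $A'(j)$ in advance for each tuple with $q(j)>0$. Some outcome of these at most $N^h$ draws serves half of the mass. ■

### 5.2 Cells chosen before sampling

In this subsection, fix a compact convex $D\subset[-1,1]^n$, a number $w\ge1$ and an integer $k\ge1$. A *cell* is a nonempty compact convex subset of $D$. An allocation $\tau$ is *admissible* if it respects the budget $(m,s)$ and $W(\sqrt\tau D)\le w$.

**Lemma 5** *There is a collection of at most $e^{CkL^2}$ cells such that, for every $x\in D$ and admissible $\tau$, some cell $D'\ni x$ satisfies*

$$\sup_{y\in D'}\|\sqrt\tau(y-x)\|_1\le CL^{3/2}w\sqrt{n/k}.$$

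**Proof** Let $\Omega=[n]\times\{0,\dots,\lfloor\log_2\sqrt m\rfloor\}$, which has size $N\le nL$. For $A\subset\Omega$, write $y^A=(2^jy_i)_{(i,j)\in A}$. Call $A$ *narrow* if $W(D^A)\le w$. By comparison, subsets of narrow sets are narrow. For admissible $\tau$, so is

$$A_\tau=\{(i,\lfloor\log_2\sqrt{\tau_i}\rfloor):\tau_i>0\}.$$

Let $\eta=Cw/\sqrt k$ be the radius in Sudakov's inequality. For each $\ell$, apply Lemma 4 to the narrow sets of size $\ell$. For each selected set $A'$, cover $D^{A'}$ by at most $e^k$ closed balls of radius $\eta$. Call their nonempty preimages in $D$ *basic cells*. There are at most $e^{CkL}$ of them in all.

We claim that for every $x\in D$ and nonempty narrow $A$, there are a basic cell $Q\ni x$ and a set $A_1\subset A$ with $|A_1|\le|A|/2$ such that

$$\|(y-x)^{A\setminus A_1}\|_1\le C\eta\sqrt N\qquad\text{for all }y\in Q.\tag{5}$$

Let $\ell=|A|$ and $\gamma=8\eta\sqrt{N/c_0}/\ell$. With absolute values taken entrywise, the set

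$$F=\operatorname{conv}\{|(y-x)^A|:y\in D\}$$

has width at most $w$. Take an $\eta$-net of $F$ with at most $e^k$ points. For each net point $f$, let $E_f=\{a\in A:f_a>\gamma/2\}$. Let $A'$ be a selected set serving the list of those $E_f$ with at least $\ell/4$ elements, and let $Q$ be a basic cell for $A'$ containing $x$. Define $F_Q\subset F$ by restricting $y$ to $Q$. Every $v\in F_Q$ has $\|v|_{A\cap A'}\|_2\le2\eta$.

First, no $v\in F_Q$ has more than $\ell/2$ entries above $\gamma$. Suppose one did, and take a net point $f$ within $\eta$ of it. The two differ by $\gamma/2$ or more in at most $4\eta^2/\gamma^2\le\ell/4$ entries, so $|E_f|\ge\ell/4$. Then

$$3\eta\ge\|f|_{A\cap A'}\|_2\ge\frac\gamma2\sqrt{c_0\ell^2/N}=4\eta,$$

a contradiction.

Next, convexity provides one exceptional set for all of $F_Q$, as in Nikishin's theorem [17]. Let $v^*$ maximize $\sum_av_a/(\gamma+v_a)$ over $F_Q$. Put $A_1=\{a:v_a^*>\gamma\}$, which has at most $\ell/2$ elements. First-order optimality gives, for every $v\in F_Q$,

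$$\frac1{4\gamma}\sum_{a\in A\setminus A_1}v_a\le\sum_{a\in A}\frac{\gamma v_a}{(\gamma+v_a^*)^2}\le\sum_{a\in A}\frac{\gamma v_a^*}{(\gamma+v_a^*)^2}\le\frac\ell4.$$

This proves (5).

Apply the claim to $A_\tau$, then to the resulting $A_1$, and so on. Nothing remains after at most $1+\log_2n$ steps. Intersect the basic cells obtained, add the bounds (5), and use $\|\sqrt\tau y\|_1\le2\|y^{A_\tau}\|_1$. There are at most $e^{CkL^2}$ possible intersections. ■

**Lemma 6** *There is a collection of at most $e^{CkL}$ cells such that, for every $x\in D$, admissible $\tau$ and $b\in\mathbb R_+^n$, some cell $D'\ni x$ satisfies*

$$\sup_{y\in D'}\langle b,|\sqrt\tau(y-x)|\rangle\le8w\|b\|_1/k.$$

**Proof** Divide $[-1,1]$ into closed intervals of length $1/(km)$. Form cells by choosing at most $3k$ coordinates and confining each to one interval. There are at most $(1+2nkm)^{\min\{3k,n\}}\le e^{CkL}$ such cells.

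Assume $b\ne0$, and put $p=kb/\|b\|_1$ and $U=\sqrt\tau(D-x)$. Include each $i$ in a set $J$ independently with probability $\min\{p_i,1\}$, and let $\chi_i$ be its indicator. Define

$$V=\sup_{u\in U}\sum_{i:p_i<1}(p_i-\chi_i)|u_i|\ge0.$$

Symmetrization with an independent copy $\chi'$, followed by contraction, gives

$$\mathbb EV\le\mathbb E\sup_{u\in U}\sum_i\varepsilon_i|\chi_i'-\chi_i|\,|u_i|\le\sqrt{\pi/2}\,w.$$

By Markov's inequality, some $J$ has both $V\le4w$ and $|J|\le3k$. Take the cell for $J$ containing $x$. On it, $u=\sqrt\tau(y-x)$ has $|u_i|\le1/k$ for $i\in J$. Therefore

$$\sum_ip_i|u_i|\le V+\sum_{i\in J}(1+p_i)|u_i|\le4w+4\le8w.\qquad■$$

**Lemma 7** *Let $\psi(k)=C\min\{\sqrt s/k,\ n^{1/4}(L/k)^{3/4}\}$. There are a collection of cells and a set $\mathcal M\subset\mathbb R^n$, each of size at most $e^{CkL^2}$, such that for every $x\in D$ and admissible $\tau$:*

*(a) for every $b\in\mathbb R_+^n$, some cell $D'\ni x$ has $\sup_{y\in D'}\langle b,|\sqrt\tau(y-x)|\rangle\le\psi(k)w\|b\|_2$;*

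*(b) some $x'\in\mathcal M$ has $\|x'-x\|_\tau\le4\psi(k)w$.*

**Proof** Use the nonempty intersections of a cell from Lemma 5 with one from Lemma 6. We may assume that $b$ vanishes where $\tau$ does. Then $\|b\|_1\le\sqrt s\|b\|_2$, and Lemma 6 gives the first term of $\psi$.

For the second, fix $\lambda>0$. The entries of $b$ above $\lambda$ sum to at most $\|b\|_2^2/\lambda$. Applying Lemma 6 to them and Lemma 5 to the others gives the bound

$$\frac{8w\|b\|_2^2}{\lambda k}+C\lambda L^{3/2}w\sqrt{n/k}.$$

Optimizing $\lambda$ proves (a).

Part (b) follows the minimax and voting method of sample compression [14], with medians as in [9]. Fix a representative $y$ in each cell. Let $\mathcal M$ consist of the coordinatewise medians of five representatives, with repetition allowed.

Consider the vectors $|\sqrt\tau(y-x)|$ as $y$ ranges over the representatives. Let $\bar u$ be the point of least norm in their convex hull. Each of the vectors has inner product at least $\|\bar u\|_2^2$ with $\bar u$. So (a), with $b=\bar u$, gives $\|\bar u\|_2\le\psi(k)w$.

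Draw five representatives independently from the mixture defining $\bar u$, and let $x'$ be their median. The median is far from $x_i$ only if three of the five are, so

$$\mathbb P(\sqrt{\tau_i}|x_i'-x_i|>a)\le10(\bar u_i/a)^3.$$

Using this for $a\ge2\bar u_i$ and integrating gives $\mathbb E\,\tau_i(x_i'-x_i)^2\le14\bar u_i^2$. Summing over $i$ proves (b). ■

### 5.3 From local width to global width

Lemma 7 needs a bound on the global width, whereas $r$ controls only the local width. The next lemma shows that a single weighted $\ell_1$ seminorm accounts for the difference.

**Lemma 8** *Let $G\subset\mathbb R^n$ be compact and convex, with $0\in G$. Suppose that $\theta\ge1$ and $W_\theta(G)\le\theta^2/2$. There is $b\in\mathbb R_+^n$ with $\|b\|_2\le2\theta$ such that every nonempty $G'\subset G$ satisfies*

$$W(G')\le3\sqrt L\Big(\sup_{z\in G'}\langle b,|z|\rangle+\theta^2\Big).$$

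**Proof** Let $\Pi$ be the Euclidean projection onto $G$, and put $h(g)=\langle g,\Pi g\rangle$. Then $h(g)\ge\|\Pi g\|_2^2$.

The function $\varphi(g)=\theta^{-1}\sup\{\langle g,z\rangle:z\in G,\ \|z\|_2\le\theta\}$ is nonnegative and 1-Lipschitz, with mean at most $\theta/2$. By convexity, $\langle g,z\rangle\le\varphi(g)\max\{\theta,\|z\|_2\}$ for $z\in G$. Taking $z=\Pi g$ shows that $h\le\max\{\theta,\varphi\}^2$, and so

$$\mathbb Eh\le\theta^2+\theta^2/4+1\le3\theta^2.$$

Set $b_i=(\mathbb E(\Pi g)_i^2)^{1/2}$, so that $\|b\|_2^2\le3\theta^2$.

For $z\in G$, the projection inequality $\langle g-\Pi g,z-\Pi g\rangle\le0$ implies $\langle g,z\rangle\le\langle\Pi g,z\rangle+h(g)$. Apply $P_\rho$ with $\rho=L^{-1/2}$:

$$\rho\langle g,z\rangle\le H(g)\langle b,|z|\rangle+P_\rho h(g),\qquad H(g)=\max_{i:b_i>0}\frac{|P_\rho\Pi_i(g)|}{b_i}.$$

Here an empty maximum is zero. Hypercontractivity with $q=L+1$ gives $\mathbb EH\le n^{1/q}\le e$. Take the supremum over $G'$ and then expectations. ■

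### 5.4 Proof of Theorem 2

Translate so that $\mu=0$ and $K\subset[-1,1]^n$. Let $\Xi=\sum_j\xi_j\mathbf e_{I_j}$. For a fixed $v$, the variable $\exp(\lambda\langle v,\Xi\rangle-\lambda^2\|v\|_\tau^2/2)$ is the final value of a martingale of mean one. Hence, for $a,u>0$,

$$\mathbb P\big(\|v\|_\tau\le a\ \text{ and }\ \langle v,\Xi\rangle>a\sqrt{2u}\big)\le e^{-u}.\tag{6}$$

Fix a power of two $\theta\in[1,4\sqrt s]$. Choose an integer $k\le CL^2R(\theta)$ with $\psi(k)\le1/(24\theta\sqrt L)$. Set

$$\Delta=\log(3L/\delta),\qquad t^2=C_1(kL^3+\Delta)+\theta^2,\qquad w_*=18\sqrt L\,\theta t,$$

where $C_1$ will be chosen last. Call a pair $(x,\tau)$ *relevant* if $x\in K$, $\tau$ respects the budget, $\|x\|_\tau\le t$ and $r(0,\tau)<\theta$. For such a pair, monotonicity of $W_t/t$ gives $W_\theta(\sqrt\tau K)\le\theta^2/2$. Let $b$ be the vector that Lemma 8 supplies for $\sqrt\tau K$.

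**Reducing the width.** Suppose that $D\subset K$ is a cell containing $x$, with $W(\sqrt\tau D)\le w$ and $w\ge2w_*$. By Lemma 7(a) and Lemma 8, one of at most $e^{CkL^2}$ predetermined cells $D'\subset D$ contains $x$ and satisfies

$$W(\sqrt\tau D')\le3\sqrt L\big(2\theta\psi(k)w+2\theta t+\theta^2\big)\le\frac w4+\frac{w_*}2\le\frac w2.$$

Initially, $W(\sqrt\tau K)\le\sum_i\sqrt{\tau_i}\le m$. Start from $D=K$ and $w=2^{\lceil\log_2m\rceil}w_*$, and iterate. This produces a deterministic collection of at most $e^{CkL^3}$ cells. Every relevant pair has a cell $D\ni x$ in this collection with $W(\sqrt\tau D)\le w_*$.

**Chaining.** Apply Lemma 7(b) to each of these cells, with parameters $w_*$ and $2^jk$, for $j=0,1,\dots$. Let $\mathcal M_j$ be the union of the resulting sets, so that $\log|\mathcal M_j|\le C2^jkL^3$. Since $\psi(2^jk)\le2^{-3j/4}\psi(k)$, every relevant pair has points $x_j\in\mathcal M_j$ with

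$$\|x-x_j\|_\tau\le3t\,2^{-3j/4}.$$

With $x_{-1}=0$, the increments satisfy $\|x_j-x_{j-1}\|_\tau\le9t\,2^{-3j/4}$.

Apply (6) to every possible increment at level $j$, with $u=C2^jkL^3+j+1+\Delta$. The vector $\Xi$ vanishes where $\tau$ does, so $\langle x_j,\Xi\rangle\to\langle x,\Xi\rangle$. Except with probability $e^{-\Delta}$, every $x$ that is relevant for the realized $\tau$ therefore satisfies

$$\langle x,\Xi\rangle\le Ct\sum_{j\ge0}2^{-3j/4}\sqrt{2^jkL^3+\Delta}\le Ct\sqrt{kL^3+\Delta}<t^2/2.\tag{7}$$

The last inequality holds for large $C_1$, since none of the other constants depends on it.

**Conclusion.** A least squares estimate satisfies $\|\widehat\mu\|_\tau^2\le2\langle\widehat\mu,\Xi\rangle$. If $r<\theta$ and $\|\widehat\mu\|_\tau>t$, then $x=t\widehat\mu/\|\widehat\mu\|_\tau$ is relevant and violates (7).

There are at most $3L$ choices of $\theta$, so (7) holds for all of them with probability at least $1-\delta$. Use the smallest one exceeding $r$. It satisfies $\theta\le2(1+r)$ and $\theta^2\le CR(\theta)$. Hence

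$$\|\widehat\mu\|_\tau^2\le t^2\le CL^5R(1+r)+C\log(1/\delta).\qquad■$$

## 6 Discussion

For compact convex subsets of $[0,1]^n$, the Gaussian-width bound of [1] extends to adaptive allocations at a worst-case cost of $n^{1/6}$, up to logarithms. When $r$ is of constant order, the cost grows like $s^{1/4}$ until about $n^{2/3}$ delays have been visited, and then stops growing. The upper bound uses the noise only through (6), so it also holds for least squares with Bernoulli observations.

The lower bound concerns the reuse of data. An experimenter who repeats the final allocation with fresh trials, and fits only those, recovers (1) at twice the cost. The example also uses a specially built subset of $S$ and a specially built procedure. It does not show that the loss occurs on $S$ itself, or under the particular rule (14) of [1].

Two questions remain open. We have not optimized the power of $L$. Also, least squares fails with probability close to one in Theorem 1, whereas other estimators are shown to fail only with small probability. We do not know whether another estimator achieves a smaller exponent at constant confidence.
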